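# Existence Results for Nonconvex Mixed Variational Inequalities via Rays, Segments and Triangles

Claude

*Autonomous unpublished manuscript*

**Abstract** Iusem and Lara proved that a mixed variational inequality with a continuous, copositive operator, homogeneous of degree one, and a lower semicontinuous function has a nonempty and compact solution set, provided that it is solvable on every compact convex subset and an asymptotic inequality holds. We extend this theorem and, for continuous and possibly nonconvex functions, improve both hypotheses. If the operator is increasing along rays from some point, one comparison in each recession direction replaces the asymptotic inequality. If the operator is monotone, solvability on triangles implies solvability on all compact convex subsets. If it is also nowhere locally constant and the problem is solvable on triangles, we obtain a necessary and sufficient condition for the solution set to be nonempty and compact.

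**Keywords** Mixed variational inequalities · Asymptotic functions · Nonconvex problems · Monotone operators · Equilibrium problems

**Mathematics Subject Classification** 49J40 · 90C26 · 90C33

## 1 Introduction

A mixed variational inequality couples an operator $T$ with a function $h$ on a closed convex set $K$. Such problems model unilateral contact, electronic circuits and economic equilibria. For convex $h$, their noncoercive theory is well developed (see [1,2], and [3,4] for weakly homogeneous and polynomial operators with $h=0$).

For nonconvex $h$, solutions may fail to exist even on a compact set. Iusem and Lara [5, Theorem 3.1] (see also [6]) treat this case for copositive operators that are homogeneous of degree one, under two further hypotheses. The first is the *mixed variational inequality property* (MVIP) of Wang [7], which postulates solvability on every compact convex subset of $K$. The second is an inequality for the asymptotic function of $h$. It is not necessary: for affine operators, the necessary condition in [5] involves the larger $q$-asymptotic function, and a characterization is obtained there only for convex $h$. Later work includes algorithms for nonconvex problems [8] and sufficient conditions for minimization beyond quasiconvexity [9].

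We prove the following, always for continuous $T$.

1. Theorem 3.1 contains [5, Theorem 3.1]. Under the MVIP, if $h$ is continuous and $T$ is increasing along rays from some point, it requires only one strict inequality between two points on each recession ray.
2. For continuous $h$, an explicit two-point inequality implies the MVIP whenever $T$ is monotone, or affine, or copositive and homogeneous with $0\in\operatorname{aff}K$ (Theorem 3.2).
3. For monotone $T$ and continuous $h$, the MVIP is equivalent to solvability on triangles, in every dimension (Theorem 3.3).
4. If, moreover, $T$ is nowhere locally constant and the problem is solvable on triangles, then the solution set is convex, and it is nonempty and compact if and only if a $q$-asymptotic function is positive on the nonzero recession directions (Theorem 3.4).

The last two results are the main contribution. They assume no quasiconvexity of $h$ or of the associated bifunction. The characterization in item 4 is not claimed for nonmonotone operators.

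Section 2 collects the background. Section 3 treats general, monotone and affine operators in turn, and ends with a comparison with the theory of equilibrium problems.

## 2 Preliminaries and Basic Definitions

We use the Euclidean norm, and $B(x,r)$ is the closed ball. The symbols int, ri, bd, conv and aff have their usual meaning. Throughout, $K\subset\mathbb R^n$ is closed and convex with more than one point, $T:K\to\mathbb R^n$ is continuous, and $h:K\to\mathbb R$.

The asymptotic cone $K^\infty$ consists of the limits of $x_k/t_k$ with $x_k\in K$ and $t_k\to+\infty$. It satisfies $K+K^\infty=K$. For $u\in K^\infty$, the asymptotic function and the $q$-asymptotic function [10] of $h$ are
$$h^\infty(u):=\inf\Big\{\liminf_k \frac{h(x_k)}{t_k}: x_k\in K,\ t_k\to+\infty,\ \frac{x_k}{t_k}\to u\Big\},$$
$$h_q^\infty(u):=\sup_{y\in K,\ t>0}\frac{h(y+tu)-h(y)}{t}.$$

The operator $T$ is called:

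(a) *monotone*, if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in K$;

(b) *$K$-copositive*, if $\langle T(x),x\rangle\ge0$ for all $x\in K$;

(c) *homogeneous of degree $\gamma>0$*, if it is defined and continuous on $\mathbb R^n$ and $T(tx)=t^\gamma T(x)$ for all $t>0$ and all $x$;

(d) *increasing from $y\in K$*, if $t\mapsto\langle T(y+t(x-y)),x-y\rangle$ is strictly increasing on $[0,1]$ for all $x$ in a dense subset of $K$.

Besides Kakutani's fixed point theorem, we use three classical facts.

**(F1)** A continuous function on an interval is nondecreasing if its lower right Dini derivative is nonnegative at every interior point.

**(F2)** A real quasiconvex function on an open convex subset of $\mathbb R^n$ is Fréchet differentiable almost everywhere [11].

**(F3)** A convex set with nonempty interior has a unique supporting hyperplane at a dense set of boundary points. Near such a point, in suitable orthonormal coordinates centered there, its closure is the hypograph of a concave function $\psi$ with $\psi(0)=0$. For every $\varepsilon>0$, this function is $\varepsilon$-Lipschitz on some neighborhood of $0$ (see [12, Sects. 24–25]).

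## 3 Mixed Variational Inequalities

Put
$$\varphi(x,y):=\langle T(x),y-x\rangle+h(y)-h(x).$$
The mixed variational inequality on $D\subset K$ is the problem
$$\text{find }\bar x\in D:\quad \varphi(\bar x,y)\ge0\quad\forall\,y\in D.$$
We denote its solution set by $S(D)$, and write $S:=S(K)$. Consider the following assumptions.

**(Th)** $S(D)\ne\emptyset$ for every nonempty compact convex $D\subset K$. This is the MVIP.

**(Th2)** $S(\operatorname{conv}\{a,b,c\})\neq\emptyset$ for all $a,b,c\in K$.

**(Th1)** $S([a,b])\ne\emptyset$ for all $a,b\in K$.

Clearly (Th) ⇒ (Th2) ⇒ (Th1). We say that the *two-point inequality* (Q) holds at $x\in K$ if
$$\max\{\varphi(x,y),\varphi(x,z)\}\ge0\quad\text{whenever } y,z\in K\text{ and }x\in[y,z].\tag{Q}$$

In this notation, [5, Theorem 3.1] states that $S$ is nonempty and compact if $h$ is lower semicontinuous (lsc), $T$ is $K$-copositive and homogeneous of degree one, (Th) holds, and some $x_0\in K$ satisfies
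$$h^\infty(u)-\langle T(u),x_0\rangle>0\quad\forall\,u\in K^\infty\setminus\{0\}.\tag{1}$$

The bifunction $\varphi$ depends on $T$ only through its orthogonal projection onto the span of $K-K$. Let $\Omega$ be the set of points of $\operatorname{ri}K$ near which this projection is constant. We call $T$ *nowhere locally constant* if $\Omega=\emptyset$.

By working in $\operatorname{aff}K$ with the projected operator, we may assume that $\operatorname{int}K\neq\emptyset$ whenever convenient. This reduction preserves monotone and affine operators. It preserves copositivity and homogeneity if $0\in\operatorname{aff}K$.

We shall use the identity
$$\varphi(x,z)=\varphi(x,y)+\varphi(y,z)+\langle T(x)-T(y),z-y\rangle.\tag{2}$$
Given a parametrized segment $x(s)=p+sd$ in $K$, set $\tau(s):=\langle T(x(s)),d\rangle$. The *profile* of the segment is the function $E(s):=h(x(s))+\int^s\tau$, defined up to an additive constant. It satisfies
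$$E(t)-E(s)=\varphi(x(s),x(t))+\int_s^t(\tau(r)-\tau(s))\,dr.\tag{3}$$
The integral is $o(|t-s|)$ as $t\to s$. It is nonnegative if $\tau$ is nondecreasing, which is always the case for monotone $T$.

**Lemma 3.1** *Assume (Th1), and let $\tau$ be nondecreasing on a compact interval $I$.*

*(i) Let $s\in[\alpha,\beta]\subset I$. Then $x(s)\in S([x(\alpha),x(\beta)])$ iff $s$ minimizes $E$ on $[\alpha,\beta]$. Moreover, $\tau$ takes the same value at all these minimizers.*

*(ii) Let $h$ be continuous. If $E\le c$ at both ends of $I$, then $\tau$ is constant on each component of $\{s\in I:E(s)>c\}$. In particular, $E$ is quasiconvex whenever $\tau$ is strictly increasing.*

*Proof* (i) By (Th1) there is a solution $x(s)$, and by (3) the parameter of every solution minimizes $E$. Let $t$ be another minimizer. Both terms on the right of (3) are nonnegative, so both vanish. Hence $\varphi(x(s),x(t))=0$ and $\tau(t)=\tau(s)$. By (2), $\varphi(x(t),x(r))=\varphi(x(s),x(r))\ge0$ for all $r\in[\alpha,\beta]$.

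(ii) If $]\alpha,\beta[$ is a component, both $\alpha$ and $\beta$ minimize $E$ on $[\alpha,\beta]$. Thus $\tau(\alpha)=\tau(\beta)$ by (i). The last assertion follows by applying this to subintervals of $I$. □

### 3.1 The General Case

**Theorem 3.1** *Let $h$ be lsc and assume (Th). Suppose that for each unit vector $u\in K^\infty$ there is $y\in K$ for which one of the following holds:*

*(a) There is $v\in K^\infty$ with $\|v\|<1$ such that $\varphi(x,y+\|x\|v)<0$ for all $x\in K$ with $\|x\|$ large enough and $x/\|x\|$ close enough to $u$.*

*(b) $h$ is continuous, $T$ is increasing from $y$, and for some $0\le s<t$,*
$$h(y+tu)-h(y+su)+(t-s)\langle T(y+tu),u\rangle>0.\tag{4}$$

*Then $S$ is nonempty and compact.*

*Proof* Each $\varphi(\cdot,y)$ is upper semicontinuous. Hence $S$ is closed, and every cluster point of a sequence of solutions on the sets $K\cap B(0,k)$, $k\to\infty$, belongs to $S$. Consequently, if $S$ is empty or unbounded, there are points $x_k$ with
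$$x_k\in S(K\cap B(0,\|x_k\|)),\qquad\|x_k\|\to\infty,\qquad x_k/\|x_k\|\to u\in K^\infty.\tag{5}$$
Take the point $y$ associated with $u$.

In case (a), $y+\|x_k\|v\in K\cap B(0,\|x_k\|)$ for large $k$, which contradicts (5).

In case (b), Lemma 3.1(ii) shows that the profile of $[y,x]$ is quasiconvex for $x$ in a dense subset of $K$. Taking pointwise limits, we find that $\tau$ is nondecreasing and $E$ is quasiconvex along $[y,x]$ for every $x\in K$.

For large $k$ we have $x_k\in S([y,x_k])$, so the profile of $[y,x_k]$ attains its minimum at $x_k$. Being quasiconvex, it is nonincreasing from $y$ to $x_k$. Put $u_k:=(x_k-y)/\|x_k-y\|$, so that $u_k\to u$. For large $k$, Lemma 3.1(i) gives $y+tu_k\in S([y,y+tu_k])$. Thus $\varphi(y+tu_k,y+su_k)\ge0$. In the limit, $\varphi(y+tu,y+su)\ge0$, which contradicts (4). □

The truncation argument and alternative (a) are classical (see [1,5], and [4] for the moving test point). The new alternative is (b), which involves neither a growth rate nor neighboring directions.

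**Corollary 3.1** *Let $T$ be $K$-copositive and homogeneous of degree $\gamma>0$, let $h$ be lsc, and assume (Th). Then $S$ is nonempty and compact if each unit vector $u\in K^\infty$ satisfies one of the following:*

*(i) $\gamma=1$ and $h^\infty(u)>\langle T(u),y\rangle$ for some $y\in K$.*

*(ii) $h$ is continuous, $0\in K$, $\langle T(x),x\rangle>0$ on a dense subset of $K$, and*
$$h(tu)-h(su)+(t-s)t^\gamma\langle T(u),u\rangle>0\quad\text{for some }0\le s<t.$$

*Proof* In case (i), copositivity gives
$$-\frac{\varphi(x,y)}{\|x\|}\ge \frac{h(x)-h(y)}{\|x\|}-\Big\langle T\Big(\frac{x}{\|x\|}\Big),y\Big\rangle,$$
so (a) holds with $v=0$. In case (ii), $T$ is increasing from $0$, and (b) holds with $y=0$. □

Case (i) contains [5, Theorem 3.1]. The density condition in (ii) holds for every $K$-copositive matrix whose quadratic form does not vanish identically on $K$.

We now turn to assumption (Th). Let $h$ be continuous and $\operatorname{int}K\ne\emptyset$. Define
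$$P(x):=\{y\in\operatorname{int}K:\varphi(x,y)<0\},\qquad N:=\{x\in\operatorname{int}K:x\in\operatorname{conv}P(x)\}.$$
The sets $P(x)$ are open. Hence every point of $N$ is the center of an open ball $U\subset\operatorname{int}K$ for which there are vectors $d_1,\dots,d_m$ with
$$0\in\operatorname{int}\operatorname{conv}\{d_1,\dots,d_m\},\qquad x+d_j\in P(x)\quad\forall\,x\in U,\ \forall\,j.\tag{6}$$
If (Q) holds at $x\in U$, it follows that
$$\varphi(x,x-td_j)\ge0\quad\text{whenever }t\ge0\text{ and }x-td_j\in K.\tag{7}$$

**Lemma 3.2** *Let $h$ be continuous and $\operatorname{int}K\neq\emptyset$.*

*(i) If $N\subset\Omega$, then (Th) holds.*

*(ii) If $U$ is as in (6) and (Q) holds at every point of $U$, then $h$ is convex and differentiable on $U$, with $\nabla h=-T$.*

*Proof* (i) First let $D\subset\operatorname{int}K$ be nonempty, compact and convex, and put $M(x):=\operatorname{argmin}_D\varphi(x,\cdot)$. The map $x\mapsto\operatorname{conv}M(x)$ has a closed graph and nonempty compact convex values. By Kakutani's theorem it has a fixed point $\bar x$. Set
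$$M:=M(\bar x),\qquad C:=\{x\in\operatorname{conv}M:T(x)=T(\bar x)\}.$$
The set $C$ is nonempty and closed, and $M(x)=M$ for $x\in C$. Thus every point of $C\cap M$ belongs to $S(D)$.

Suppose that $C\cap M=\emptyset$. Then each $x\in C$ satisfies $M\subset P(x)$, so $x\in N\subset\Omega$. Hence $C$ is also open in $\operatorname{conv}M$. By connectedness $C=\operatorname{conv}M$, a contradiction.

For general $D$, fix $z\in\operatorname{int}K$ and take solutions on the sets $(1-1/k)D+z/k$. By continuity, their cluster points belong to $S(D)$.

(ii) Let $x\in U$ and $v\in\mathbb R^n$. Write $v=-\sum_j a_jd_j$ with $a_j\ge0$. For small $t>0$, the points $x^0:=x$ and $x^j:=x^{j-1}-ta_jd_j$ lie in $U$. By (7), $\varphi(x^{j-1},x^j)\ge0$. Repeated use of (2) gives $\varphi(x,x+tv)\ge o(t)$.

By (3) and (F1), the profile of every segment in $U$ is nondecreasing in both directions, hence constant. Therefore $h$ is differentiable on $U$ and $\nabla h=-T$.

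Suppose that $h$ is not convex on $U$. Then, on some segment $[y,z]\subset U$, the difference between $h$ and its affine interpolant has a maximum $\mu>0$ at an interior point $x$. The derivative of this difference vanishes at $x$, so $\varphi(x,y)=\varphi(x,z)=-\mu$. This contradicts (Q). □

**Theorem 3.2** *Let $h$ be continuous and let (Q) hold at every point of $\operatorname{ri}K$. Then (Th) holds in each of the following cases:*

*(i) $T$ is monotone;*

*(ii) $T$ is $K$-copositive and homogeneous of degree $\gamma>0$, and $0\in\operatorname{aff}K$;*

*(iii) $T$ is affine.*

*Proof* Assume that $\operatorname{int}K\ne\emptyset$. If $N=\emptyset$, Lemma 3.2(i) applies. Otherwise, take any point of $N$ and a ball $U$ around it as in (6). By Lemma 3.2(ii), $h$ is convex on $U$ and $\nabla h=-T$ there.

In case (i), $h$ is also concave on $U$, so $T$ is constant on $U$.

In case (ii), for $x\in U$ the function $t\mapsto h(tx)$ is convex near $t=1$ and has derivative $-t^\gamma\langle T(x),x\rangle$. Together with copositivity, this forces $\langle T(x),x\rangle=0$. Hence $h(tx)=h(x)$ for $t$ near $1$, locally uniformly in $x$. Differentiating in $x$ gives $t^{1+\gamma}T(x)=T(x)$, so $T=0$ on $U$.

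In both cases $N\subset\Omega$, and Lemma 3.2(i) applies.

In case (iii), write $T(x)=Ax+a$. Since $-A$ is the Hessian of $h$ on $U$, the matrix $A$ is symmetric and negative semidefinite. Put $f(x):=h(x)+\frac12\langle Ax,x\rangle+\langle a,x\rangle$. Then $\varphi(x,y)\ge f(y)-f(x)$, so every minimizer of $f$ on a compact set $D$ belongs to $S(D)$. □

### 3.2 Monotone Operators

**Theorem 3.3** *Let $T$ be monotone and $h$ continuous. The following are equivalent:*

*(i) (Th) holds;*

*(ii) (Th2) holds;*

*(iii) (Q) holds at every point of $\operatorname{ri}K\setminus\Omega$.*

*They are also equivalent to (Th1) if $T$ is strictly monotone, or if $T(x)=Ax+a$ with $\langle Ad,d\rangle>0$ for some $d\in K-K$.*

*Proof* Assume that $\operatorname{int}K\ne\emptyset$. The implication (i) ⇒ (ii) is trivial.

**(ii) ⇒ (iii).** Suppose that (Q) fails at a point of $\operatorname{int}K$, which we take as the origin. We show that this point belongs to $\Omega$.

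*Step 1: $T$ is affine, with skew-symmetric linear part, near a segment through $0$.* This step uses only (Th1).

Consider the line $s\mapsto se$ along which (Q) fails, and normalize its profile by $E(0)=0$. By Lemma 3.1(i), $0$ does not minimize $E$ on either side. By continuity, there are $s_-<0<s_+$ and $c<0$ with $s_\pm e\in\operatorname{int}K$ and $E(s_\pm)<c$. Let $]\alpha,\beta[$ be the component of $\{E>c/2\}$ containing $0$. Choose $\delta>0$ such that $E>c$ on $[\alpha-\delta,\beta+\delta]$.

For $(p,d)$ near $(0,e)$, the normalized profile of $s\mapsto p+sd$ is still smaller than $c$ at $s_\pm$ and larger than $c$ on $[\alpha-\delta,\beta+\delta]$. By Lemma 3.1(ii), $\langle T(p+sd),d\rangle$ is constant on the latter interval. Fixing $s\in[\alpha,\beta]$, we obtain
$$\langle T(x+td)-T(x),d\rangle=0\quad\text{for }x\text{ near }se,\ d\text{ near }e,\ |t|\le\delta.\tag{8}$$

Choose a basis $v_1,\dots,v_n$ of vectors close to $e$, and put $q_i:=se+\delta v_i$. For $x$ near $se$, (8) gives
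$$\langle T(x),q_i-x\rangle=\langle T(q_i),q_i-x\rangle,\qquad i=1,\dots,n.$$
By Cramer's rule, $T$ is smooth near $se$. Differentiating (8) at $t=0$ gives $\langle DT(x)d,d\rangle=0$ for an open set of vectors $d$, hence for all $d$. Thus $DT(x)$ is skew-symmetric.

It follows that $\partial_i\partial_jT_k$ is symmetric in $(i,j)$ and antisymmetric in $(j,k)$, so it vanishes. By connectedness,
$$T(x)=Jx+b,\qquad J^\top=-J,\tag{9}$$
on a neighborhood of $[\alpha e,\beta e]$. It remains to prove that $J=0$. Suppose that $J\ne0$.

*Step 2: A planar normal form.* Perturb $e$ so that $Je\ne0$, keeping (9) near $[\alpha e,\beta e]$ and keeping $E(\alpha),E(\beta)<E(0)$. Passing to a component of a strict superlevel set of $E$, we may assume that $E(\alpha)=E(\beta)<E(s)$ for $\alpha<s<\beta$. Move the origin to the midpoint of this segment, which changes $b$ but not $J$. Rescale $e$ so that $[\alpha,\beta]=[-1,1]$.

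Put $f:=Je/\|Je\|^2$ and identify $(s,w)$ with $x=se+wf$. Then $\langle Jx,x'\rangle=sw'-ws'$. Define
$$H(s,w):=h(x)+\langle b,x\rangle-sw+w+\text{const}.$$
Near $[-1,1]\times\{0\}$ we have
$$\varphi(x,x')=H(x')-H(x)+(s+s'-1)(w'-w).\tag{10}$$
Since $H(\cdot,0)$ is the profile of the segment, the constant can be chosen so that $H(\pm1,0)=0$ and $H(s,0)>0$ for $|s|<1$. Define
$$\mu:=\tfrac16\min_{|s|\le 9/10}H(s,0)>0,\qquad G(s,w):=\min_{0\le\sigma\le s}H(\sigma,w).$$

The function $G$ is continuous and nonincreasing in $s$, with $G(9/10,0)\ge6\mu$ and $G(1,0)=0$. Choose $9/10<\sigma_1<\sigma_2<1$ with $2\mu<G(\sigma_2,0)<G(\sigma_1,0)<4\mu$. Then choose $0<\rho<\mu/6$ so small that (10) holds on $[-1,1]\times[-\rho,\rho]\subset K$ and, for $|w|\le\rho$,
$$\begin{gathered}H(s,w)>5\mu\ \text{ if }|s|\le\tfrac9{10},\qquad H(-1,w)<\mu,\\ 2\mu<G(s,w)<4\mu\ \text{ if }\sigma_1\le s\le\sigma_2.\end{gathered}\tag{11}$$
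On this rectangle, the last term of (10) has absolute value less than $\mu$.

*Step 3: A transversal segment.* Let $O:=\,]\sigma_1,\sigma_2[\,\times\,]-\rho,\rho[$. We claim that there are $b_1,b_2\in O$, with second coordinates $w_1<w_2$, such that
$$G(b_1),\,G(b_2)\le m+\frac{\eta}{10},\qquad\text{where }m:=\min_{[b_1,b_2]}G,\quad\eta:=w_2-w_1.\tag{12}$$

Suppose first that $G$ is not quasiconvex on $O$. Then on some segment it exceeds both of its endpoint values. This segment is not horizontal, because $G$ is monotone in $s$. The closure of a suitable component of a strict superlevel set in this segment gives $G(b_1)=G(b_2)=m$.

Suppose now that $G$ is quasiconvex on $O$. For some $\ell>0$, the open set of points $x\in O$ with $x+(\ell,0)\in O$ and $G(x+(\ell,0))<G(x)$ is nonempty. By (F2), it contains a point $x$ at which $G$ is differentiable. Quasiconvexity gives $\langle\nabla G(x),v\rangle\le0$ for all $v$ near $(\ell,0)$. Hence $\nabla G(x)$ is not a nonzero multiple of $(0,1)$, so it is orthogonal to some vector $(\theta,1)$. The oscillation of $G$ on $[x,x+\eta(\theta,1)]$ is $o(\eta)$, which proves (12).

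*Step 4: A triangle without solutions.* For $i=1,2$, choose $c_i=(s_i,w_i)$ attaining the minimum that defines $G(b_i)$. By (11), $s_i>9/10$. Consider the triangles
$$\Delta_t:=\operatorname{conv}\{(t,w_1),c_1,c_2\},\qquad -1\le t\le0.$$
They lie in the strip $w_1\le w\le w_2$, on or to the left of the line through $b_1$ and $b_2$. The definition of $G$ therefore gives
$$H(s,w)\ge m>2\mu\quad\text{for all }(s,w)\in\Delta_t\text{ with }s\ge0.\tag{13}$$

If $x=(s,w)\in S(\Delta_t)$, then $\varphi(x,c_1)\ge0$ yields $H(x)<5\mu$, so $|s|>9/10$. Call $x$ a *left* or a *right* solution according to the sign of $s$.

For $t=0$, all solutions are right solutions. For $t=-1$, testing with $(-1,w_1)$ gives $H(x)<2\mu$, so all solutions are left solutions by (13). By continuity, the set of parameters $t$ with a left solution is closed, and so is the set of those with a right solution. By (Th2), these two sets are nonempty and cover $[-1,0]$.

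Hence some $\Delta_t$ has both a left solution $p=(s_p,w_p)$ and a right solution $q=(s_q,w_q)$. Since (10) is antisymmetric, $\varphi(p,q)=0$. By (12) and (13), $H(c_i)-H(q)\le\eta/10$. Consequently,
$$0\le\varphi(q,c_1)\le\tfrac1{10}\eta-\tfrac8{10}(w_q-w_1),$$
and
$$\begin{aligned}0&\le\varphi(p,c_2)-\varphi(p,q)\\&=H(c_2)-H(q)+(s_p+s_2-1)(w_2-w_q)+(s_2-s_q)(w_q-w_p)\\&\le\tfrac2{10}\eta-\tfrac9{10}(w_2-w_q).\end{aligned}$$
Thus $\eta=(w_q-w_1)+(w_2-w_q)\le\eta/8+2\eta/9<\eta$, a contradiction. Therefore $J=0$, and (iii) follows.

Under either additional hypothesis in the last sentence of the theorem, (9) is impossible. In those cases, Step 1 alone shows that (Th1) implies (iii).

**(iii) ⇒ (i).** By Lemma 3.2(i), it suffices to prove that $N\subset\Omega$. Suppose that $\hat x\in N\setminus\Omega$, and take a ball $U$ around $\hat x$ as in (6).

The ball $U$ meets $\Omega$. Otherwise, Lemma 3.2(ii) and monotonicity would make $T$ constant on $U$. Pick $z_0\in U\cap\Omega$. Replacing $T$ by $T-T(z_0)$ and $h$ by $h+\langle T(z_0),\cdot\rangle$ leaves $\varphi$ unchanged, so we may assume that $T(z_0)=0$.

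Let $Z:=\{z\in\operatorname{int}K:T(z)=0\}$. By monotonicity and continuity, a point $z\in\operatorname{int}K$ belongs to $Z$ iff $\langle T(y),y-z\rangle\ge0$ for all $y\in K$. Thus $Z$ is convex. Moreover, $Z\cap\Omega=\operatorname{int}Z$, so $[z_0,\hat x]$ meets $\operatorname{bd}Z$. All points of $U\cap\operatorname{bd}Z$ belong to $Z\setminus\Omega$.

By (F3), choose coordinates $(w,\sigma)\in\mathbb R^{n-1}\times\mathbb R$, centered at a point of $U\cap\operatorname{bd}Z$, in which $Z$ is locally given by $\sigma\le\psi(w)$. Perturb the vectors $d_j$ so that their last coordinates are nonzero and (6) holds on a smaller ball around the new origin. Up to positive factors, which do not affect (7), these vectors are
$$(e_i,1),\ i\in I_+,\qquad\text{and}\qquad(e_j,-1),\ j\in I_-.$$

For a unit vector $w\in\mathbb R^{n-1}$, write $(-w,0)=\sum a_i(e_i,1)+\sum a'_j(e_j,-1)$ with nonnegative coefficients. Then $\sum a_i=\sum a'_j=:\lambda>0$, and
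$$-w=\lambda^{-1}\sum_{i,j}a_ia'_j(e_i+e_j).$$
By compactness, there is $\kappa>0$ such that
$$\min_{i\in I_+,\,j\in I_-}\langle e_i+e_j,w\rangle\le-\kappa\|w\|\quad\forall\,w\in\mathbb R^{n-1}.\tag{14}$$

Let $R\ge1$ bound the norms of all the vectors $e_i$ and $e_j$. Take $\varepsilon>0$ with $3\varepsilon R<1$ and $6\varepsilon R^2\le\kappa$. Take $r>0$ so small that $\psi$ is $\varepsilon$-Lipschitz on $B(0,2r)$, and that (6) and the description of $Z$ are valid near the compact set
$$\Gamma:=\{(w,\psi(w)):\|w\|\le r\}.$$
Let $x=(w,\psi(w))$ minimize $h$ on $\Gamma$, and let $(i,j)$ attain the minimum in (14) for this $w$. We construct a point of $\Gamma$ at which $h$ is smaller.

For small $t>0$, the point $x':=x+t(e_i,1)$ lies outside $Z$, while $x-t(e_i,1)\in\operatorname{int}Z$. There are arbitrarily small $t$ with $x'\notin\Omega$. Otherwise, $T$ would be constant on an initial piece of this ray, and hence equal to $T(x)=0$ there. Fix such a $t$.

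The affine function $z\mapsto\langle T(x'),x'-z\rangle$ is nonconstant and nonnegative on $Z$, so it is positive at $x-t(e_i,1)$. Hence $\langle T(x'),x'-x\rangle>0$. By (7), $\varphi(x',x)\ge0$, and so $h(x')<h(x)$.

By the intermediate value theorem and the Lipschitz bound, there is $t'\in\,]0,2t[$ with
$$t-t'=\psi(w'')-\psi(w),\qquad w'':=w+te_i+t'e_j.$$
In particular, $|t-t'|\le3\varepsilon Rt$. The point $x'':=x'+t'(e_j,-1)=(w'',\psi(w''))$ belongs to $Z\setminus\Omega$. By (7), $\varphi(x'',x')\ge0$. Since $T(x'')=0$, we get $h(x'')\le h(x')<h(x)$.

Finally, $\|w''-w\|\le3Rt$, and (14) gives $\langle w''-w,w\rangle\le-\kappa t\|w\|/2$. Therefore
$$\|w''\|^2\le\|w\|^2-\kappa t\|w\|+9R^2t^2\le r^2$$
if $t$ is small enough. Thus $x''\in\Gamma$, which contradicts the choice of $x$. □

We can now replace (1) by an exact condition. For $u\in K^\infty$, set
$$\varphi_q^\infty(u):=\sup_{y\in K,\ t>0}\Big\{\langle T(y),u\rangle+\frac{h(y+tu)-h(y)}t\Big\}.$$

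**Theorem 3.4** *Let $T$ be monotone and nowhere locally constant, let $h$ be continuous, and assume (Th2). Then $S$ is closed and convex, and*
$$S\ne\emptyset\text{ and compact}\iff\varphi_q^\infty(u)>0\quad\forall\,u\in K^\infty\setminus\{0\}.\tag{15}$$
*If $S\neq\emptyset$, then $S^\infty=\{u\in K^\infty:\varphi_q^\infty(u)\le0\}$.*

*Proof* Closedness is clear. By Theorem 3.3, (Th) holds and (Q) holds on $\operatorname{ri}K$. A failure of (Q) would persist under a small contraction towards a point of $\operatorname{ri}K$, so (Q) holds on all of $K$. By (3), every profile is quasiconvex. We use two consequences.

(A) *If $z\in S([x,z])$, then $\varphi(x,x+\lambda(z-x))\le0$ for all $\lambda\in[0,1]$.* Indeed, the profile is minimal at $z$, so it is nonincreasing from $x$ to $z$. Now apply (3).

(B) *If $z\in K$ and $\varphi(x,x+\lambda(z-x))\le o(\lambda)$ as $\lambda\downarrow0$ for every $x\in K$, then $z\in S$.* Indeed, by (3) and (F1), the profile of each segment $[y,z]$ is nonincreasing from $y$ to $z$. Lemma 3.1(i) gives $\varphi(z,y)\ge0$.

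To prove convexity, let $z=(1-\theta)z_1+\theta z_2$ with $z_1,z_2\in S$ and $0<\theta<1$. For $x\in K$ and $0<\lambda<1$, put
$$x':=x+\frac{\lambda(1-\theta)}{1-\lambda\theta}(z_1-x),\qquad x'':=x'+\lambda\theta(z_2-x')=x+\lambda(z-x).$$
By (A), $\varphi(x,x')\le0$ and $\varphi(x',x'')\le0$. By (2), $\varphi(x,x'')\le o(\lambda)$. Hence $z\in S$ by (B).

Next, let $z\in S$, $t>0$ and $u\in K^\infty$ with $\varphi_q^\infty(u)\le0$. For $x\in K$, put $x':=x+\lambda(z-x)$ and $x'':=x'+\lambda tu$. Again $\varphi(x,x')\le0$ and $\varphi(x',x'')\le0$. Thus (2) and (B) give $z+tu\in S$. This proves "⇒" in (15), and the inclusion "⊃" in the formula for $S^\infty$.

Finally, consider any sequence as in (5). Fix $y\in K$ and $t>0$, and put $u_k:=(x_k-y)/\|x_k-y\|$. By (A), $\varphi(y,y+tu_k)\le0$ for large $k$. Passing to the limit gives $\varphi_q^\infty(u)\le0$. Such a sequence exists if $S$ is empty or unbounded, and every unit vector of $S^\infty$ is the direction of one. Since $\varphi_q^\infty$ is positively homogeneous, this proves the remaining assertions. □

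The following examples show the role of the hypotheses.

**Example 3.1** (i) *Segments cannot replace triangles in general.* Let $K=\mathbb R^2$, let $T=J$ be the rotation by $\pi/2$, and let $h(x)=(\|x\|^2-1)^2$. On every segment $\tau$ is constant, so (Th1) holds by (3). Condition (1) and the right-hand side of (15) also hold. A solution would satisfy $Jx+4(\|x\|^2-1)x=0$, hence $x=0$. But $\varphi(0,y)=-1$ for $\|y\|=1$, so $S=\emptyset$. In particular, (Th) is not automatic for affine operators.

(ii) *Copositivity cannot replace monotonicity in Theorem 3.3.* Fix $k\ge3$ and take $J$ as in (i). Let
$$K=\{(\xi,1):\xi\in\mathbb R^2,\ \|\xi\|\le1\},\quad T(\xi,\sigma)=\big(-\xi+\tfrac1{2k}J\xi,\ \sigma\big),\quad h(\xi,\sigma)=-\|\xi\|^2.$$
The operator $T$ is linear and $K$-copositive. For a cycle of at most $k$ points $x^i=(\xi^i,1)$, with increments $\delta_i=\xi^{i+1}-\xi^i$,
$$\sum_i\varphi(x^i,x^{i+1})=\tfrac12\sum_i\|\delta_i\|^2+\tfrac1{2k}\sum_i\langle J(\xi^i-\xi^1),\delta_i\rangle\ge0,$$
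because $(\sum_i\|\delta_i\|)^2\le k\sum_i\|\delta_i\|^2$. (The use of small rotations goes back to Asplund [13].) Hence any set of $k$ points contains a point $x$ with $\varphi(x,\cdot)\ge0$ on that set. By concavity, the same holds on its convex hull. So the problem is solvable on every polytope with at most $k$ vertices.

By strict concavity, a solution on $K$ would have $\|\xi\|=1$. Optimality on the circle would then make $-\xi+J\xi/(2k)$ parallel to $\xi$, which is impossible.

(iii) *Lower semicontinuity is not enough in Theorem 3.3.* Let $K=\operatorname{conv}\{e_1,\dots,e_n\}$ be the standard simplex, with $n\ge4$. Let $T$ be the skew-symmetric linear map with $Te_i=e_{i-1}-e_{i+1}$ (indices modulo $n$). Let $h=-1$ at the vertices and $h=0$ elsewhere.

Let $D\ne K$ be a nonempty compact convex subset. If $D$ contains no vertex, then $h=0$ on $D$, and the Hartman–Stampacchia theorem gives a solution. Otherwise, $e_i\in D$ and $e_{i+1}\notin D$ for some $i$, and then $e_i\in S(D)$. However, $S=\emptyset$: we have $\varphi(e_i,e_{i+1})=-1$, and $\sum_ix_i\varphi(x,e_i)=-1$ whenever $x$ is not a vertex.

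(iv) *Lower semicontinuity is not enough in Theorems 3.1(b) and 3.4.* Let $K=[0,+\infty[$ and $T(x)=x$. Let $h(k)=-k^3$ at the positive integers and $h=0$ elsewhere. On a compact interval, the largest positive integer is a solution. If there is none, the left endpoint is a solution. Thus (Th) holds, as do (4) and $\varphi_q^\infty(1)>0$. Yet $\varphi(x,k)\to-\infty$ for every $x$, so $S=\emptyset$.

(v) *The assumption $\Omega=\emptyset$ cannot be dropped from Theorem 3.4.* Take $K=\mathbb R$, $T=0$ and $h(x)=e^{-x^2}$.

### 3.3 Affine Operators

Let $T(x)=Ax+a$ with $A$ positive semidefinite, not necessarily symmetric. Then $\Omega=\emptyset$ as soon as $\langle Ad,d'\rangle\neq0$ for some $d,d'\in K-K$. In the symmetric case, the necessary condition of [5, Proposition 3.1] becomes sufficient under the following hypotheses, none of which requires $h$ to be convex.

**Corollary 3.2** *Let $A$ be symmetric and positive semidefinite, with $\langle Ad,d\rangle>0$ for some $d\in K-K$. Let $h$ be continuous, with $\liminf_{x\in K,\,\|x\|\to\infty}h(x)/\|x\|^2\ge0$, and assume (Th1). Then*
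$$S\ne\emptyset\text{ and compact}\iff h_q^\infty(u)+\langle a,u\rangle>0\quad\forall\,u\in(K^\infty\cap\operatorname{Ker}A)\setminus\{0\}.$$

*Proof* By Theorem 3.3, (Th2) holds, so Theorem 3.4 applies. For $u\in K^\infty\cap\operatorname{Ker}A$, we have $\varphi_q^\infty(u)=h_q^\infty(u)+\langle a,u\rangle$.

Let $u\in K^\infty\setminus\operatorname{Ker}A$, so that $\langle Au,u\rangle>0$, and suppose that $\varphi_q^\infty(u)\le0$. Fix $y\in K$. Summing $\varphi(y+ju,y+(j+1)u)\le0$ over $0\le j<k$ gives
$$h(y+ku)\le h(y)-k\langle Ay+a,u\rangle-\tfrac12k(k-1)\langle Au,u\rangle.$$
This contradicts the growth assumption. Hence $\varphi_q^\infty(u)>0$ for all such $u$. □

### 3.4 A Comparison with Equilibrium Problems

Our problem is the equilibrium problem for $\varphi$. The recession theory of Flores-Bazán [14], whose form (15) follows, assumes generalized convexity of $\varphi(x,\cdot)$. Other existence results use conditions on arbitrary finite families of points. One is the diagonal quasiconvexity of Zhou and Chen [15], which requires $\max_i\varphi(x,y_i)\ge0$ whenever $x\in\operatorname{conv}\{y_1,\dots,y_m\}$. Condition (Q) is its case $m=2$. Theorem 3.2 shows that this case suffices for the data considered there, and Theorem 3.3 gives a converse for monotone operators.

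The closest precedents of Theorem 3.3 that we know concern the Minty (dual) problem. Its solvability on all compact convex subsets is linked to proper quasimonotonicity in [16,17]. Its solvability under all constant perturbations of the operator characterizes monotonicity [18]. Theorem 3.3 concerns instead the primal problem, for one fixed nonconvex function.

The next example lies outside both the sufficient conditions of [5] and the quasiconvex theory.

**Example 3.2** Let $T(x)=Ax$ for an arbitrary matrix $A$, and let $\Pi$ be the orthogonal projector onto $(\operatorname{Ker}A\cap\operatorname{Ker}A^\top)^\perp$. Given a convex function $g:\mathbb R^n\to[0,+\infty[$, set
$$h(x):=\sqrt{\|A\|^2\|\Pi x\|^4+g(x)}.$$
We have $|\langle Ax,d\rangle|\le\|A\|\|\Pi x\|\|\Pi d\|$ and
$$\|\Pi(x+d)\|^4\ge\|\Pi x\|^4+4\|\Pi x\|^2\langle\Pi x,d\rangle+2\|\Pi x\|^2\|\Pi d\|^2.$$
Adding a subgradient inequality for $g$, we find for each $x$ a vector $p_x$ such that
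$$h(x+d)^2\ge\big(h(x)-\langle Ax,d\rangle\big)^2+\langle p_x,d\rangle\quad\forall\,d.$$
Thus $\varphi(x,x+d)\ge0$ whenever $\langle p_x,d\rangle\ge0$. Hence (Q) holds, and Theorem 3.2 gives (Th) on every $K$.

(i) Take $K=\mathbb R^2$, $A=\operatorname{diag}(1,0)$ and $h(x)=\sqrt{x_1^4+|x_2|}$. For $u=(0,\pm1)$ we have $Au=0$ and $h^\infty(u)=0$. So (1) fails for every $x_0$, as does the sufficient condition of [5, Theorem 3.2]. The function $y\mapsto y_1+h(y)$ vanishes at $(0,0)$ and at $(-\frac12,\frac3{16})$, and equals $\frac1{16}$ at their midpoint. Hence $\varphi((1,0),\cdot)$ is not quasiconvex. Nevertheless $h_q^\infty(u)>0$, and Corollary 3.2 applies.

(ii) Take $K=\mathbb R^3_+$, $Ax=(x_2,x_1,0)$ and $g(x)=|x_3-1|$. The operator is $K$-copositive and not monotone, and (1) fails at $u=(0,0,1)$. Since $h(tu)\to+\infty$ for every $u\ne0$, Corollary 3.1(ii) applies.

## 4 Conclusions

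We have extended the existence theorem of [5] and examined its two main hypotheses for continuous functions. For monotone operators, solvability on all compact convex subsets is decided on triangles. When it holds and the operator is nowhere locally constant, the sign of $\varphi_q^\infty$ decides whether the solution set is nonempty and compact. For copositive operators that are not monotone, our conditions are only sufficient, and no test on polytopes with a bounded number of vertices can replace the MVIP. We leave open the problem of finding an exact criterion for that class.
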